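# Alphabet-Free Loss Bounds for Mixtures of Tree Prunings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a weight-allocation algorithm for the edge-based prunings of a prediction or decision tree whose loss bound counts only the edges that a pruning keeps. For losses in $[0,1]$ and any $\beta\in(0,1)$, its loss is at most $L/\beta+k/(1-\beta)$ whenever some pruning with $k$ edges has loss $L$. The bound holds for infinite alphabets and unbounded depth, and each step takes time linear in the length of the instance's path. The bound of Pereira and Singer (1999) also counts the edges that are cut, and so grows with the alphabet. We prove that no prior removes this dependence from Hedge, and that over an infinite alphabet our coefficient of $k$ is within a factor of two of the best possible. Finally, we determine, up to absolute constants, the minimax regret against prunings of given size and loss on every template tree. A single parameter-free algorithm attains it, with a logarithmic overhead in time.

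**Keywords:** mixture models, decision and prediction trees, on-line learning, large alphabets, minimax regret

## 1. Introduction

The work of Willems, Shtarkov, and Tjalkens (1995) and of Helmbold and Schapire (1997) established that an online algorithm can compete with all the prunings of a template tree while visiting one path of the tree per step. Pereira and Singer (1999) extended this to *edge-based* prunings, which may keep some children of a node and discard the others. Their Theorem 1 shows that an efficient implementation of *Hedge* (Freund & Schapire, 1997) with parameter $\beta_0$ has cumulative loss at most

$$\frac{\ln(2)\,|\mathcal P|-\ln(\beta_0)L_{\mathcal P}}{1-\beta_0} \tag{1}$$

for every pruning $\mathcal P$. Here $L_{\mathcal P}$ is the loss of $\mathcal P$, and $|\mathcal P|$ counts both the edges that $\mathcal P$ keeps and the edges at which it cuts the template.

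Edge-based prunings were introduced for large alphabets, where the second count can dwarf the first. With a vocabulary of $K=60{,}000$ words and a complete template of depth two, a pruning that keeps just $1{,}000$ one-word contexts has $|\mathcal P|>6\times10^7$. We show that the cut edges need not be counted at all. Our algorithm has the same time and space complexity as that of Pereira and Singer, and satisfies (1) with $\ln(2)|\mathcal P|$ replaced by $2k$, where $k$ is the number of edges kept. When tuned for $k$ and for a bound $L$ on $L_{\mathcal P}$, its regret is at most $2\sqrt{kL}+k$.

The efficient methods known to us all pay for the alphabet or for the depth. A prior that keeps each edge with probability about $1/K$ reduces the penalty in (1) to order $k\log K$, and we prove that a logarithm remains under every prior. The specialist approach (Freund et al., 1997) has led to parameter-free and locally adaptive algorithms (Luo & Schapire, 2015; Kuzborskij & Cesa-Bianchi, 2020). Their bounds grow with the number of terminal edges of the pruning, which includes the cut edges that the data reach. Online gradient descent (Zinkevich, 2003) on the edge indicators avoids $K$, but its regret bound after $T$ steps on a template of depth $d$ is of order $\sqrt{kdT}$.

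More is known if computation is ignored. In binary classification, the prunings with at most $k$ edges have Littlestone dimension at most $k$, since a learner can add one correct edge after each mistake. The general theorems of Alon et al. (2021) and Filmus et al. (2023) then give regret $O(\sqrt{kT})$ and $O(\sqrt{kL}+k)$; see Ashkezari and Ben-David (2026) for many labels. Thus the order of our bound is not new as an existence statement about classification. Those theorems do not provide an efficient algorithm for prunings. We obtain the bound in linear time, with small explicit constants, for arbitrary bounded losses, and with a mixture of prunings that is fixed before the instance is seen.

Our algorithm draws on two older ideas. The first is to pass increments of a smoothed optimal value up the tree, as in the dynamic programming scheme of Takimoto, Maruoka, and Vovk (2001) and in dilated regularization (Hoda et al., 2010; Fan, Kroer, & Farina, 2024). The second is to treat one of two experts as a default against which almost no regret is allowed (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011). The new step is a rule of the second kind that charges nothing for a cut edge and whose error does not compound when it is nested to any depth.

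We also remove the learning rate and adapt the algorithm to templates with long unbranched paths. We then prove lower bounds, which show that the resulting regret is optimal up to a constant factor on each individual template. We close with some open questions.

## 2. Preliminaries

Let $\Sigma$ be a finite or countably infinite alphabet. A *template tree* $\mathcal T$ is a prefix-closed subset of $\Sigma^*$, possibly infinite, with at least one edge. Its root is the empty string $\lambda$. We name each edge by the node that it enters.

At time $t=1,\ldots,T$ an instance $x^t$ determines a finite path $\lambda=u_0,u_1,\ldots,u_n$ in $\mathcal T$, whose length $n$ is written $|x^t|$. A weight-allocation algorithm $\mathbf A$ chooses a probability vector $(p_0^t,\ldots,p_n^t)$. It then observes a loss $l_u^t\in[0,1]$ for each node $u$ on the path, and incurs the mixture loss

$$l_A^t=\sum_{i=0}^n p_i^t\,l_{u_i}^t .$$

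This is the expected loss of predicting with a randomly drawn node. For a convex loss function it also bounds the loss of the averaged prediction. We make no assumption on how the instances and losses are generated. Nodes that no instance can reach are omitted from $\mathcal T$.

A *pruning* $\mathcal P$ is a finite prefix-closed subset of $\mathcal T$ containing $\lambda$. Its kept and cut edges are

$$\mathrm{kept}(\mathcal P)=\mathcal P\setminus\{\lambda\},\qquad \mathrm{cut}(\mathcal P)=\{v\in\mathcal T\setminus\mathcal P:\text{ the parent of }v\text{ is in }\mathcal P\}.$$

We write $\|\mathcal P\|$ for the number of kept edges. The size $|\mathcal P|$ in (1) is $\|\mathcal P\|$ plus the number of cut edges. In a $K$-ary template it can be as large as $K(\|\mathcal P\|+1)$.

On instance $x$, the pruning predicts with $\mathcal P(x)$, the deepest node of the path that lies in $\mathcal P$. The cumulative losses are

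$$L_A=\sum_{t=1}^T l_A^t,\qquad L_{\mathcal P}=\sum_{t=1}^T l^t_{\mathcal P(x^t)},$$

and the *regret* against $\mathcal P$ is $L_A-L_{\mathcal P}$. In running times, following an edge has unit cost, as do arithmetic operations, including powers, logarithms and rounding.

## 3. An alphabet-free weight-allocation algorithm

Fix $\beta\in(0,1)$. Let $s:\mathbb R\to\mathbb R$ be the continuous function with $s(z)=z$ for $z\le0$ and with slope $\beta^j$ on $[j-1,j]$ for $j=1,2,\ldots$. It is concave and increasing, and its slopes are at most one. For every real $z$ and every integer $\theta\ge0$,

$$s(z)\le z,\qquad s(\theta)\ge0,\qquad s(z)-s(\theta)\le\frac{\beta^{\theta+1}}{1-\beta}. \tag{2}$$

Define $q(z)=s(z)-s(z-1)\in(0,1]$. Thus $q(z)=1$ for $z\le0$, and $q$ interpolates linearly between the values $q(j)=\beta^j$ at the nonnegative integers. It is a piecewise linear counterpart of the tail of a one-sided exponential perturbation (Kalai & Vempala, 2005). At every non-integer $z$, the slope of $s$ at $z+1$ is at least $\beta$ times its slope at $z$. Integrating over a unit interval gives

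$$q(z+1)\ge\beta\,q(z)\qquad\text{for all }z. \tag{3}$$

The algorithm stores one real *counter* $z_v$ for each edge $v$. The counter starts at a nonnegative integer $\theta_v$, and our main choice is $\theta_v=0$. The mixture is the distribution of the subtree obtained by cutting each edge $v$ independently with probability $q(z_v)$ and retaining the component of the root. On the path $u_0,\ldots,u_n$, write $q_i=q(z_{u_i})$ for $1\le i\le n$, and set $q_{n+1}=1$. The mixture assigns the weights

$$p_i^t=q_{i+1}\prod_{j=1}^{i}(1-q_j),\qquad 0\le i\le n. \tag{4}$$

When $\theta_v=0$, an edge that has never been visited is cut with probability one. Hedge could never recover from such a prior, but an additive counter can.

After the losses are observed, the counters are updated from the bottom of the path upward. We set $m_n=l_{u_n}^t$ and, for $i=n,\ldots,1$, compute in this order

$$\delta_i=l^t_{u_{i-1}}-m_i,\qquad m_{i-1}=m_i+s(z_{u_i}+\delta_i)-s(z_{u_i}),\qquad z_{u_i}\leftarrow z_{u_i}+\delta_i. \tag{5}$$

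The number $m_i$ is a surrogate for the loss of the subtree at $u_i$, and the counter accumulates the advantage of that subtree over its parent node. We write $m_0^t$ for the value that reaches the root at time $t$. The next two lemmas bound it from below and from above.

**Lemma 1.** *At every time step, $m_0^t\ge\beta\,l_A^t$.*

**Proof:** Let $h_n=l^t_{u_n}$ and $h_{i-1}=q_i\,l^t_{u_{i-1}}+(1-q_i)h_i$. By (4), $h_0=l_A^t$. We show by downward induction that $m_i\in[0,1]$ and $m_i\ge\beta h_i$. Both claims hold for $i=n$.

Assume them for some $i\ge1$. Write $a=l^t_{u_{i-1}}$, $b=m_i$ and $\delta=a-b\in[-1,1]$, and let $z$ be the counter of $u_i$ before the update. Since the slopes of $s$ lie in $[0,1]$, the value $m_{i-1}=b+s(z+\delta)-s(z)$ lies between $a$ and $b$, hence in $[0,1]$.

If $\delta\le0$, concavity on $[z-1,z]$ gives $s(z+\delta)-s(z)\ge\delta q_i$. Therefore

$$m_{i-1}\ge q_i a+(1-q_i)b.$$

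If $\delta>0$, concavity on $[z,z+1]$ and (3) give $s(z+\delta)-s(z)\ge\delta q(z+1)\ge\beta\delta q_i$. Therefore

$$m_{i-1}\ge\beta q_i a+(1-\beta q_i)b.$$

As $a$ and $b$ are nonnegative, in both cases

$$m_{i-1}\ge\beta q_i a+(1-q_i)b. \tag{6}$$

Substituting $b\ge\beta h_i$ yields $m_{i-1}\ge\beta h_{i-1}$. □

In (6), the factor $\beta$ multiplies only the loss of the node at which the mixture stops. The value arriving from below keeps its full weight. This is why the depth does not enter the analysis.

**Lemma 2.** *For every pruning $\mathcal P$,*

$$\sum_{t=1}^T m_0^t\le L_{\mathcal P}+\sum_{v\in\mathrm{kept}(\mathcal P)}\frac{\beta^{\theta_v+1}}{1-\beta}+\sum_{v\in\mathrm{cut}(\mathcal P)}\theta_v .$$

**Proof:** Fix a time step, let $\Delta$ denote the change in a quantity during that step, and let $\mathcal P(x^t)=u_j$. The kept edges on the path are $u_1,\ldots,u_j$, and (5) gives

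$$m_0=m_j+\sum_{i=1}^j\Delta s(z_{u_i}).$$

If $j=n$, then $m_j=l^t_{u_j}$ and the path contains no cut edge. Otherwise its only cut edge is $v=u_{j+1}$, and by (5)

$$m_j=m_{j+1}+\Delta s(z_v)=l^t_{u_j}+\Delta\big(s(z_v)-z_v\big).$$

Counters off the path do not change, so in either case

$$m_0^t-l^t_{\mathcal P(x^t)}=\sum_{v\in\mathrm{kept}(\mathcal P)}\Delta s(z_v)+\sum_{v\in\mathrm{cut}(\mathcal P)}\Delta\big(s(z_v)-z_v\big).$$

Only finitely many terms are nonzero, and they telescope when summed over $t$. Let $z_v$ now denote the final counter. By (2), a kept edge contributes $s(z_v)-s(\theta_v)\le\beta^{\theta_v+1}/(1-\beta)$, and a cut edge contributes $(s(z_v)-z_v)+(\theta_v-s(\theta_v))\le\theta_v$. □

Figure 1 collects the steps of the algorithm. A counter is allocated only when its edge is first visited.

> **Input:** template tree $\mathcal T$, parameter $\beta\in(0,1)$, initial values $\theta_v$
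>
> **Do for** $t=1,2,\ldots$
>
> - Follow the path $u_0,\ldots,u_n$ of $x^t$, setting $z_v=\theta_v$ on each new edge $v$.
> - Output the weights (4) and observe the losses.
> - Set $m=l^t_{u_n}$.
> - For $i=n,\ldots,1$:
>   - $\delta\leftarrow l^t_{u_{i-1}}-m$
>   - $m\leftarrow m+s(z_{u_i}+\delta)-s(z_{u_i})$
>   - $z_{u_i}\leftarrow z_{u_i}+\delta$

*Figure 1.* The counter-based allocation algorithm.

Combining the two lemmas with $\theta_v=0$ and dividing by $\beta$ proves our main result.

**Theorem 1.** *Run the algorithm of figure 1 with all $\theta_v=0$. For every template tree, every sequence of instances and losses, and every pruning $\mathcal P$,*

$$L_A\le\frac{L_{\mathcal P}}{\beta}+\frac{\|\mathcal P\|}{1-\beta}.$$

*Step $t$ takes time $O(1+|x^t|)$, and the algorithm stores one number for each edge visited.*

To compare with (1), let $\eta=-\ln\beta_0$ and $a=\eta/(1-\beta_0)$, and choose $\beta=1/a$. Since $a=\frac\eta2+\frac\eta2\coth\frac\eta2\ge1+\frac\eta2$, we have $1/(1-\beta)=a/(a-1)\le2/(1-\beta_0)$. Hence

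$$L_A\le\frac{2\|\mathcal P\|-\ln(\beta_0)L_{\mathcal P}}{1-\beta_0}.$$

The penalty $2\|\mathcal P\|$ never exceeds $\ln(2)|\mathcal P|$ by more than a factor of three, and it can be smaller by a factor of order $K$. Given $k,L>0$, the choice $\beta=\sqrt L/(\sqrt L+\sqrt k)$ in Theorem 1 gives

$$L_A-L_{\mathcal P}\le2\sqrt{kL}+k\qquad\text{whenever }\|\mathcal P\|\le k\text{ and }L_{\mathcal P}\le L. \tag{7}$$

Two features of (7) can still be improved. It requires $k$ and $L$ in advance. It also overcharges for unbranched paths: if the template is a single path, only $k+1$ prunings have at most $k$ edges, and their cost should be $\log k$. We treat the second point first.

Define the *rank* $r(v)$ of an edge $v$ with parent $u$ as follows. If $u$ is the root or has at least two children in $\mathcal T$, then $r(v)=1$. Otherwise $r(v)=r(u)+1$. Ranks can be computed while a path is followed, provided the template tells us whether a node has exactly one child. Let $\mathrm{leaves}(\mathcal P)$ be the set of non-root nodes of $\mathcal P$ with no child in $\mathcal P$, and set

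$$D_k=\max_{\|\mathcal P\|\le k}\ \sum_{u\in\mathrm{leaves}(\mathcal P)}\big\lfloor\log_2(1+r(u))\big\rfloor. \tag{8}$$

This number depends only on $\mathcal T$ and $k$. The Appendix shows that $1\le D_k\le k$ for $k\ge1$. If $\mathcal T$ has at least $k$ edges, then $D_k=\lfloor\log_2(k+1)\rfloor$ when $\mathcal T$ is a path, and $D_k\ge k/2$ when no node has exactly one child.

We now start the counters at

$$\theta_v=\left\lfloor\frac{2\ln r(v)}{\ln(1/\beta)}\right\rfloor. \tag{9}$$

Then $\beta^{\theta_v+1}\le r(v)^{-2}$ and $\theta_v\le2\ln r(v)/(1-\beta)$, so Lemmas 1 and 2 give

$$\beta L_A\le L_{\mathcal P}+\frac{C(\mathcal P)}{1-\beta},\qquad\text{where}\quad C(\mathcal P)=\sum_{v\in\mathrm{kept}(\mathcal P)}\frac1{r(v)^2}+2\sum_{v\in\mathrm{cut}(\mathcal P)}\ln r(v). \tag{10}$$

The following counting lemma is proved in the Appendix.

**Lemma 3.** *If $\|\mathcal P\|\le k$, then $C(\mathcal P)\le10D_k$.*

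To remove $\beta$ we use two standard devices, a grid of learning rates and the doubling trick (Cesa-Bianchi et al., 1997). The *parameter-free algorithm* runs in epochs $g=1,2,\ldots$. In epoch $g$, put $N=2^g$ and start fresh copies $\mathbf A_0,\ldots,\mathbf A_{g-1}$ of figure 1. Copy $\mathbf A_j$ has parameter $\alpha_j=1-2^j/N$ and the corresponding initial values (9).

The weights of these copies are averaged by one more copy of figure 1, the *master*, which has parameter $\alpha_0$ and zero initial values. Its template is a path with nodes $0,\ldots,g-1$, rooted at $0$. Each of its instances is the whole path, and the loss of node $j$ is the mixture loss of $\mathbf A_j$. The epoch ends as soon as the master's loss in that epoch exceeds $N^2-1$.

**Theorem 2.** *For every template tree, every sequence, and every pruning $\mathcal P$, the parameter-free algorithm satisfies*

$$L_A-L_{\mathcal P}\le12\sqrt{c\,(L_{\mathcal P}+1)}+144\,c,\qquad c=\max\{1,C(\mathcal P)\}.$$

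*In particular, simultaneously for all $k\ge1$ and all $\mathcal P$ with $\|\mathcal P\|\le k$, its regret is $O(\sqrt{D_kL_{\mathcal P}}+D_k)$, with an absolute constant. Step $t$ takes time $O((1+|x^t|)\log(1+t))$.*

**Proof:** Consider one epoch, which may be unfinished. Let $H$, $H_j$ and $M$ be the losses of the master, of $\mathbf A_j$ and of $\mathcal P$ in that epoch. The stopping rule gives $H\le N^2$. Theorem 1, applied to the master and the pruning $\{0,\ldots,j\}$, and inequality (10), applied to $\mathbf A_j$, give

$$\alpha_0H\le H_j+jN,\qquad \alpha_jH_j\le M+cN2^{-j}.$$

Thus $\alpha_0\alpha_jH\le M+cN2^{-j}+jN$. Using $1-\alpha_0\alpha_j\le(1+2^j)/N$ and $1+j\le2^j$, we obtain

$$H-M\le N\,(1+j+2^j+c2^{-j})\le N\,(2\cdot2^j+c2^{-j}).$$

If $c<N^2$, there is a $j\in\{0,\ldots,g-1\}$ with $y=2^j/\sqrt c\in(\frac12,1]$. Since $2y+1/y\le3$ on this interval, $H-M\le3N\sqrt c$. If $c\ge N^2$, the same inequality follows from $H\le N^2$.

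Let $G$ be the last epoch. Then $4^{G-1}\le L_A+1$: this is trivial for $G=1$, and otherwise holds because epoch $G-1$ was completed. Summing over the epochs,

$$L_A-L_{\mathcal P}\le3\sqrt c\;2^{G+1}\le12\sqrt{c\,(L_A+1)}. \tag{11}$$

This is a quadratic inequality in $\sqrt{L_A+1}$, and it implies $\sqrt{L_A+1}\le\sqrt{L_{\mathcal P}+1}+12\sqrt c$. Substituting into (11) proves the bound. The form with $D_k$ follows from Lemma 3. Finally, the epoch index at time $t$ is at most $1+\log_4(1+t)$, which gives the running time. □

## 4. Lower bounds

We first show that Theorem 2 is optimal up to a constant factor on every template, even among algorithms that know $k$ and $L$ and have unlimited time. The proof uses the familiar construction by blocks of coin flips (Ben-David, Pál, & Shalev-Shwartz, 2009).

For $u\in\mathrm{leaves}(\mathcal P)$, call the last $r(u)$ edges on the path to $u$ the *tail* of $u$. By the definition of rank, every node entered by these edges, except possibly $u$, has exactly one child in $\mathcal T$. Hence $u$ is the only leaf of $\mathcal P$ below any edge of its tail. Different tails are therefore disjoint, and they can be shortened independently to give other prunings.

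**Theorem 3.** *For every template tree, every integer $k\ge1$, every $L\ge0$ and every weight-allocation algorithm, there are a sequence and a pruning $\mathcal P$ with $\|\mathcal P\|\le k$, $L_{\mathcal P}\le L$ and*

$$L_A-L_{\mathcal P}\ge\tfrac14\max\big\{D_k,\sqrt{D_kL}\big\}.$$

**Proof:** Write $D=D_k$, and let $\mathcal Q$ attain the maximum in (8). For $u\in\mathrm{leaves}(\mathcal Q)$ let $d_u=\lfloor\log_2(1+r(u))\rfloor$, so that $\sum_ud_u=D$. By shortening the tail of $u$, we can make the pruning use any one of $r(u)+1$ nodes on an instance passing through $u$. For each $u$ separately, label $2^{d_u}$ of these nodes with the distinct vectors of $\{0,1\}^{d_u}$.

The sequence has one block of $n=2\lfloor L/D\rfloor+1$ steps for each pair $(u,i)$ with $1\le i\le d_u$. At each step of that block, present an instance passing through $u$ and draw a fresh fair bit $\xi$. The nodes whose label for $u$ has $i$th coordinate $1$ lose $1-\xi$. All other nodes on the path lose $\xi$. The expected loss of the algorithm is $n/2$ per block.

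In hindsight, choose for each $u$ the label whose $i$th coordinate is the better one in block $(u,i)$, for every $i$. These choices define a pruning $\mathcal P\subseteq\mathcal Q$. Its loss in a block is $(n-|S|)/2$, where $S$ is a sum of $n$ independent fair signs. Since $n$ is odd, this loss is at most $\lfloor L/D\rfloor$. So $L_{\mathcal P}\le L$ for every outcome of the bits.

We have $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ then gives $\mathbb E|S|\ge\sqrt{n/3}$. The expected regret is therefore at least $D\sqrt{n/12}$. As $n\ge\max\{1,L/D\}$, some outcome has the stated regret. □

By Theorems 2 and 3, the minimax regret against prunings with at most $k$ edges and loss at most $L$ is

$$\Theta\big(\sqrt{D_kL}+D_k\big)$$

on every template tree.

The remaining bounds concern a *star*, that is, a template of depth one. An *up step* on a leaf is an instance reaching that leaf on which the root loses $1$ and the leaf loses $0$. A *down step* has the opposite losses. We next show that the coefficient of $\|\mathcal P\|$ in Theorem 1 cannot be reduced by more than half.

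**Theorem 4.** *Let $\beta\in(0,1)$, and let $b$ and $b_0$ be constants. Suppose that an algorithm for the star with infinitely many leaves satisfies $L_A\le L_{\mathcal P}/\beta+b\|\mathcal P\|+b_0$ for all sequences and prunings. Then $b\ge\frac1{2(1-\beta)}$.*

**Proof:** Let $\epsilon=1/\beta-1$ and $n=\lceil1/\epsilon\rceil$. The trapezoid rule does not underestimate the integral of the convex function $\max\{0,1-\epsilon y\}$ over $y\geq 0$. Hence

$$\sum_{j=0}^{n-1}(1-j\epsilon)\ge\frac12+\frac1{2\epsilon}=\frac1{2(1-\beta)}.$$

Suppose that $b$ is smaller than the right-hand side. Then for some $\gamma>0$ the thresholds $\tau_j=\gamma+j(\epsilon+\gamma)$ satisfy $\sum_{j=0}^{n-1}(1-\tau_j)\ge b+\gamma$.

The adversary works on one leaf at a time and maintains a level $j$, initially $0$. If the algorithm puts weight at most $\tau_j$ on the leaf, the adversary plays an up step and increases $j$ by one. This costs the algorithm at least $1-\tau_j$. Otherwise it plays a down step and decreases $j$ by one, which costs the algorithm at least $\tau_j$. When the level reaches $-1$ or $n$, the leaf is finished and a new one is started.

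At any time, let $\mathcal P$ keep exactly the leaves that finished at level $n$, and let $X=L_A-(1+\epsilon)L_{\mathcal P}-b\|\mathcal P\|$. Match each down step from level $j+1\ge1$ with the latest preceding up step from level $j$ on the same leaf. The contributions to $X$ are as follows.

- A matched pair costs $\mathcal P$ exactly $1$ and costs the algorithm at least $1-\tau_j+\tau_{j+1}=1+\epsilon+\gamma$. It contributes at least $\gamma$.
- A leaf finished at level $-1$ has one unmatched step, a down step from level $0$. This step costs $\mathcal P$ nothing and contributes at least $\tau_0=\gamma$.
- A leaf finished at level $n$ has one unmatched up step from each of the levels $0,\ldots,n-1$. These steps cost $\mathcal P$ nothing. Together with the term $-b$ for this leaf, they contribute at least $\gamma$.
- The current leaf has fewer than $n$ unmatched steps, which contribute at least $-n(1+\epsilon)$ in total.

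The number of matched pairs plus the number of finished leaves tends to infinity with $T$. Hence $X$ eventually exceeds $b_0$, a contradiction. □

One might hope to obtain Theorem 1 from the algorithm of Pereira and Singer by a better choice of prior. The next result rules this out, even for priors that correlate the edges. As in the lower bounds for Hedge on other combinatorial classes (Audibert, Bubeck, & Lugosi, 2011; Fan et al., 2025), one sequence excludes large learning rates and another excludes small ones.

**Theorem 5.** *Run Hedge on the prunings of a star with $K$ leaves, with any prior and any $\beta_0\in(0,1)$. Let $0<\epsilon\le1/4$ and $b>0$. If $L_A\le(1+\epsilon)L_{\mathcal P}+b$ for all sequences and all prunings with $\|\mathcal P\|\le1$, then*

$$K\le b\,(1+e^{10\epsilon b}).$$

**Proof:** Let $\eta=-\ln\beta_0$ and $\phi(y)=1/(1+e^{-y})$. The prior probability of keeping any given leaf lies strictly between $0$ and $1$. Otherwise, repeating one kind of step on that leaf would give Hedge unbounded loss while a pruning with at most one edge lost nothing. The current probability of keeping the leaf is therefore $\phi(y)$ for a finite $y$. An up step on the leaf adds $\eta$ to $y$, and a down step subtracts $\eta$.

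First bring $y$ into $[-\eta,0]$ on some leaf, and then alternate up and down steps on it. Each pair costs the root $1$ and costs Hedge $1+\phi(y+\eta)-\phi(y)$. Since $\phi'$ is even and decreasing on $[0,\infty)$, this is at least $1+\phi(\eta)-\phi(0)=1+\frac12\tanh(\eta/2)$. Letting the number of pairs grow shows that $\tanh(\eta/2)\le2\epsilon$. As $\operatorname{artanh}w\le1.1\,w$ on $[0,\frac12]$, we get $\eta\le5\epsilon$.

Next start afresh and play one down step on each leaf in turn. The root loses nothing, so Hedge loses at most $b$. Some leaf $v$ must then have probability at most $b/K$ when its turn comes. Stop just before that turn and play only up steps on $v$. The pruning that keeps only $v$ has loss zero on this whole sequence.

If $K\le2b$, there is nothing to prove. Otherwise the up steps begin with $y\le-\ln(K/b-1)$. At least $\ln(K/b-1)/\eta$ of them are played with $y\le0$, and each of these costs Hedge at least $1/2$. Thus $\ln(K/b-1)\le2\eta b\le10\epsilon b$. □

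For fixed $\epsilon$ and large $K$, Hedge therefore needs $b$ of order at least $(\log K)/\epsilon$. Theorem 1 gives $b=1+1/\epsilon$ for all $K$.

Pereira and Singer also treat the logarithmic loss, and there no algorithm has an alphabet-free regret bound. Take a star with $K=2^n$ leaves and binary outcomes. Let the root predict uniformly, let every leaf predict $0$ with certainty, and present each leaf $n$ times. In a fraction $1-(1-1/K)^K>1/2$ of the outcome sequences, some leaf sees only zeros. The pruning that keeps just that leaf gives such a sequence $K$ times its uniform probability. Any predictor gives one of these sequences at most twice its uniform probability, and so has regret at least $\ln(K/2)$ against a pruning with one edge.

## 5. Conclusions

We have shown that, for bounded losses, competing with an edge-based pruning requires paying only for the edges it keeps, and that this takes no more time or space than the earlier mixture algorithms. The improvement cannot be obtained by changing the prior of Hedge. With initial counters adapted to the template, the same method attains the minimax regret up to a constant factor for every template, size and loss.

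Several questions remain. There is a factor of two between Theorems 1 and 4. The parameter-free algorithm has large constants and a logarithmic overhead in time, and we do not know whether that overhead is necessary. It would also be interesting to compete efficiently with a pruning that changes over time, paying only for the edges it gains.

## Appendix: On the complexity of prunings in an arbitrary template

We first justify the statements made after (8). A pruning with one edge shows that $D_k\ge1$ for $k\geq 1$. Since tails are disjoint and $\log_2(1+r)\le r$ for positive integers $r$, we have $D_k\le k$. If $\mathcal T$ is a path, the rank of a node is its depth, which gives the stated value.

Suppose now that no node has exactly one child and that $\mathcal T$ has at least $k$ edges. Starting from the root, repeatedly give a childless node all of its children, and stop when exactly $k$ edges have been added. An expansion by $j$ edges increases the number of childless nodes by $j-1$, and $j\ge2$ except possibly in the last expansion. The final pruning has at least $k/2$ leaves, so $D_k\ge k/2$.

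**Proof of Lemma 3:** If $\mathcal P=\{\lambda\}$, every cut edge has rank one and $C(\mathcal P)=0$. Assume otherwise. Every term in (8) is at least one, so any pruning with at most $k$ edges has at most $D_k$ leaves.

Consider first the cut edges. A cut edge $v$ with $r(v)>1$ is the only child in $\mathcal T$ of a non-root node $u$. Then $u\in\mathrm{leaves}(\mathcal P)$ and $r(v)=1+r(u)$, and distinct edges $v$ give distinct leaves $u$. Using $y\le2\lfloor y\rfloor$ for $y\ge1$, we obtain

$$2\sum_{v\in\mathrm{cut}(\mathcal P)}\ln r(v)\le2\ln(2)\sum_{u\in\mathrm{leaves}(\mathcal P)}\log_2(1+r(u))\le4\ln(2)\,D_k. \tag{12}$$

The kept edges split into downward runs with ranks $1,2,3,\ldots$. Their contribution to $C(\mathcal P)$ is therefore at most $(\pi^2/6)h$, where $h$ is the number of kept edges of rank one. We claim that $h\le4D_k$.

Let $\ell\le D_k$ be the number of leaves of $\mathcal P$, and let $c_u$ be the number of children of $u$ in $\mathcal P$. The sum of $c_u-1$ over the nodes with $c_u\ge1$ equals $\ell-1$. Hence at most $2(\ell-1)$ kept edges leave nodes with $c_u\ge2$. At most one further kept edge leaves the root. Every other kept edge of rank one leaves a non-root node that has exactly one child in $\mathcal P$ and at least two in $\mathcal T$. If there are $n$ such nodes, then

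$$h\le2\ell-1+n.$$

List these $n$ nodes by nondecreasing depth. Call the first $\lfloor n/2\rfloor$ of them *upper* and the rest *lower*. Delete from $\mathcal P$ all proper descendants of the lower nodes. This removes at least $\lceil n/2\rceil$ edges, since the children of the lower nodes are distinct, and it removes no upper node. Now attach to each upper node a child that was not in $\mathcal P$. The result is a pruning with at most $k$ edges and at least $\lfloor n/2\rfloor$ leaves. Thus $n\le2D_k+1$, and $h\le4D_k$ as claimed.

Together with (12), this gives $C(\mathcal P)\le(2\pi^2/3+4\ln2)D_k\le10D_k$. □

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., & Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Ashkezari, S., & Ben-David, S. (2026). Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339.

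Audibert, J.-Y., Bubeck, S., & Lugosi, G. (2011). Minimax policies for combinatorial prediction games. *Proceedings of the 24th Conference on Learning Theory*.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Proceedings of the 22nd Conference on Learning Theory*.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., & Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM*, *44*(3), 427–485.

Even-Dar, E., Kearns, M., Mansour, Y., & Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*, *72*, 21–37.

Fan, Z., Kroer, C., & Farina, G. (2024). On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *Advances in Neural Information Processing Systems*. arXiv:2410.23398.

Fan, Z., Maiti, A., Jamieson, K., Ratliff, L. J., & Farina, G. (2025). On the universal near optimality of Hedge in combinatorial settings. *Advances in Neural Information Processing Systems*. arXiv:2510.17099.

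Filmus, Y., Hanneke, S., Mehalel, I., & Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. *Proceedings of the 36th Conference on Learning Theory*. arXiv:2302.13849.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proceedings of the 29th ACM Symposium on Theory of Computing*.

Helmbold, D. P., & Schapire, R. E. (1997). Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, *27*(1), 51–68.

Hoda, S., Gilpin, A., Peña, J., & Sandholm, T. (2010). Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, *35*(2), 494–512.

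Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, *71*(3), 291–307.

Kapralov, M., & Panigrahy, R. (2011). Prediction strategies without loss. *Advances in Neural Information Processing Systems*.

Kuzborskij, I., & Cesa-Bianchi, N. (2020). Locally-adaptive nonparametric online learning. *Advances in Neural Information Processing Systems*. arXiv:2002.01882.

Luo, H., & Schapire, R. E. (2015). Achieving all with no parameters: AdaNormalHedge. *Proceedings of the 28th Conference on Learning Theory*. arXiv:1502.05934.

Pereira, F. C., & Singer, Y. (1999). An efficient extension to mixture techniques for prediction and decision trees. *Machine Learning*, *36*, 183–199.

Takimoto, E., Maruoka, A., & Vovk, V. (2001). Predicting nearly as well as the best pruning of a decision tree through dynamic programming scheme. *Theoretical Computer Science*, *261*(1), 179–209.

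Willems, F. M. J., Shtarkov, Y. M., & Tjalkens, T. J. (1995). The context tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, *41*(3), 653–664.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*.
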